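# The Observation Time of Polarized Phase Retrieval in Dynamical Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beinert and Hasannasab showed that every signal in $\mathbb C^d$ can be recovered from polarized phaseless samples along a full-spark dynamical frame of length about $d^2/4$. We ask how long a given system really has to be observed, and we find a threshold in the angular width of its spectrum. If the eigenvalues lie in a sector of opening $\theta<\pi$, then $C_\theta d$ time steps determine every complex signal up to global phase. No genericity, full spark or diagonalizability is needed, and the constant does not depend on the moduli or the separation of the eigenvalues. For every $\theta>\pi$, there are unitary systems whose observation time is finite but quadratic in $d$. The proof rests on a zero estimate for the Casoratian of two recurrence sequences whose error term is linear in the order of the recurrence. We also show that the observation time of a non-degenerate system lies between $2d-2$ and $\binom d2+1$, and that both bounds are attained.

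## 1 Introduction

Phase retrieval asks for a vector whose frame coefficients are known only in modulus [4]. One way to regain the phases is polarization, where neighbouring coefficients are made to interfere [3]. In dynamical sampling [1], the frame is the orbit of a sampling vector $\phi\in\mathbb C^d$ under a known matrix $A\in\mathbb C^{d\times d}$. Beinert and Hasannasab [5] combined the two ideas and proposed the measurements

$$
\bigl\{|\langle x,A^\ell\phi\rangle|\bigr\}_{\ell=0}^{L-1}\ \cup\ \bigl\{|\langle x,A^\ell(\phi+e^{i\alpha_k}A\phi)\rangle|\bigr\}_{\ell=0,\,k=1}^{L-2,\,2},
\qquad \alpha_1-\alpha_2\notin\pi\mathbb Z. \tag{1}
$$

These carry the phase from each time step to the next, until a coefficient vanishes. For almost all signals, $L=d$ is enough. To recover all signals, it is assumed in [5] that the frame has full spark and that $L\ge d^2/4+d/2$.

We call the least $L$ for which (1) determines every $x\in\mathbb C^d$ up to global phase the *observation time* $L(A)$. Which systems really need a quadratic observation time? Our answer is given in terms of the opening $\theta$ of a closed sector, with vertex at the origin, that contains the spectrum of the invertible matrix $A$.

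- If $\theta<\pi$, then always $L(A)\le C_\theta d$.
- If $\theta=\pi$, then $L(A)$ can be infinite.
- If $\theta>\pi$, then $L(A)$ can be finite and as large as $\frac\theta\pi^{-1}\!\left(1-\frac\pi\theta\right)d^2-O(d)$, where $\frac\theta\pi^{-1}$ stands for $\pi/\theta$. This happens for unitary matrices.

For complex signals, the general guarantees known to us are quadratic. Besides [5], there is a recovery from $d^2$ unpolarized samples for collision-free spectra [6]. Linear counts have been obtained for specially designed measurements, such as the polarized harmonic frames of Bodmann and Hammen [7] and the families of sampling vectors in [6]. For real signals and real spectra, linear bounds follow from the complement property and Descartes' rule, see Aldroubi, Krishtal and Tang [2] and Rajaei [14]. Krishtal, Mashreghi and Miller [10] use the Carlson–Rubel theorem to obtain the complement property for sectorial operators on infinite time sets of density above $\theta/\pi$. The same density appears below, but we need it on a finite window of length $O(d)$.

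An ambiguity in (1) forces the Casoratian $W(\ell)=f(\ell)g(\ell+1)-f(\ell+1)g(\ell)$ of two coefficient sequences to vanish. Since $W$ is an exponential polynomial with up to $\binom d2$ terms, classical zero estimates like Voorhoeve's [17] have an error term of order $d^2$. A linear bound is known for the Wronskian of two real solutions of a disconjugate differential equation, by Saldanha, Shapiro and Shapiro [15]. For complex coefficients and complex spectra, we prove

$$
\#\{0\le \ell<N: W(\ell)=0\}\le\Bigl(\frac\theta\pi+\delta\Bigr)N+C_\delta\, d .
$$

To this end, we follow the two groups of eigenvalues that dominate $W$ at each time, in the spirit of the central index of Wiman and Valiron. Both groups move almost monotonically through the spectrum. This follows from an approximate form of the exchange property of valuated matroids [8].

Section 2 translates the problem into one about recurrences and lists the classical tools we need. In Section 3, we localize exponential polynomials according to the moduli of the eigenvalues. The zero estimate is proved in Section 4, and the bounds on the observation time follow in Section 5.

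## 2 Preliminaries

### 2.1 Dynamical Frames and Recurrences

Throughout, $d\ge2$, the matrix $A$ is invertible, and $\{A^\ell\phi\}_{\ell=0}^{d-1}$ is a basis. The coefficient sequences $f(\ell)=\langle A^\ell\phi,x\rangle$, $\ell\in\mathbb Z$, then form the $d$-dimensional solution space $\mathcal V$ of the recurrence given by the characteristic polynomial of $A$, and $f$ determines $x$. The space $\mathcal V$ is shift-invariant. It is spanned by the sequences $\ell^j\lambda^\ell$, where $\lambda$ is an eigenvalue and $j$ is less than its multiplicity. In particular, $L(A)$ does not depend on $\phi$.

We call $A$ *non-degenerate* if no quotient of two distinct eigenvalues is a root of unity. In this case, every non-zero $f\in\mathcal V$ has only finitely many zeros by the Skolem–Mahler–Lech theorem [9].

### 2.2 Polarization and Casoratians

By polarization [5, Section 2.1], knowing the four values $|f(\ell)|$, $|f(\ell+1)|$ and $|f(\ell)+e^{i\alpha_k}f(\ell+1)|$, $k=1,2$, is equivalent to knowing

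$$
|f(\ell)|,\qquad |f(\ell+1)|,\qquad \overline{f(\ell)}\,f(\ell+1). \tag{2}
$$

We call (2) the *data at time $\ell$*. For $L\ge2$, the measurements (1) are the data at the times $0,\dots,L-2$. The *Casoratian* of $f,g\in\mathcal V$ is

$$W(\ell)=f(\ell)g(\ell+1)-f(\ell+1)g(\ell).$$

**Lemma 2.1 (Casoratian criterion).** *Let $E\subset\mathbb Z$. If no two linearly independent elements of $\mathcal V$ have a Casoratian that vanishes on $E$, then the data at the times in $E$ determine every signal up to global phase.*

*Proof.* If $f$ and $g$ have the same data at time $\ell$, then expanding $|W(\ell)|^2$ gives zero. Two sequences with the same data on $E$ are therefore dependent, say $g=\omega f$. Let $f\ne0$. Then $(f(\ell),f(\ell+1))\neq0$ for some $\ell\in E$, since otherwise every Casoratian involving $f$ would vanish on $E$. Hence $|\omega|=1$. ∎

**Remark 2.2 (Reconstruction).** Multiplying $W(\ell)=0$ by $\overline{f(\ell)}$ and by $\overline{f(\ell+1)}$ gives two linear equations for $g$ whose coefficients are known from (2). Under the hypothesis of Lemma 2.1, the solution space of these equations in $\mathcal V$ is $\mathbb Cf$ for every $f\neq0$. Thus the kernel method of [7] performs the recovery in all upper bounds below.

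### 2.3 Estimates for Analytic Functions

The letter $C$ denotes absolute constants, which may change from line to line. Let $F$ be entire with $F(z_0)\ne0$, and let $M\ge1$.

**Cartan's estimate** [11, Chapter I, Theorem 11]. If $|F|\le e^M|F(z_0)|$ for $|z-z_0|\le 2eR$, then $|F|\ge e^{-CM}|F(z_0)|$ for $|z-z_0|\le R$, outside discs whose radii add up to at most $R/8$.

**Landau's lemma** [16, §3.9]. Let $|F|\le e^M|F(z_0)|$ for $|z-z_0|\le R$. Write $F(z)=F_0(z)\prod_\zeta(z-\zeta)$, where $\zeta$ runs through the zeros with $|\zeta-z_0|\le R/2$. Then $|F_0'/F_0|\le CM/R$ for $|z-z_0|\le R/4$. By Jensen's formula, there are at most $CM$ such zeros.

**The Macintyre–Fuchs inequality** [12], see also [13]. For $\zeta_1,\dots,\zeta_n\in\mathbb C$ and $Y>0$, the set of real $u$ with $|\sum_j(u-\zeta_j)^{-1}|\ge Y$ has measure at most $Cn/Y$.

## 3 Localized Exponential Polynomials

In this section and the next, the spectrum lies in a sector of opening $\theta\in[0,\pi]$. Multiplying $A$ by a unimodular number does not change the zeros of Casoratians. We may therefore write the eigenvalues as $e^\nu$ with $|\operatorname{Im}\nu|\le\theta/2$. The numbers $\nu$ are called *exponents* and are always counted with multiplicity. We identify $\mathcal V$ with the span of the corresponding entire functions $z^je^{\nu z}$.

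Fix $\varepsilon>0$ such that $1/\varepsilon$ is an integer exceeding a sufficiently large absolute constant. By Chebyshev's theorem, a monic polynomial of degree $m\geq 1$ reaches the modulus $2(\varepsilon/4)^m$ on every closed interval of length $\varepsilon$. For each $k\in\mathbb Z$, we can thus choose $c_k\in((k-1)\varepsilon,k\varepsilon)$ with

$$
\prod_\nu|c_k-\operatorname{Re}\nu|\ge(\varepsilon/4)^m, \tag{3}
$$

where the product runs over the $m$ exponents with $(k-2)\varepsilon<\operatorname{Re}\nu<(k+1)\varepsilon$. All other exponents satisfy $|c_k-\operatorname{Re}\nu|\ge\varepsilon$. Each exponent then lies in exactly one *cell*

$$
R_k=\{\beta: c_k<\operatorname{Re}\beta<c_{k+1},\ |\operatorname{Im}\beta|<\theta/2+\varepsilon\},
$$

and every $h\in\mathcal V$ splits accordingly as $h=\sum_kh_k$. We measure the size of $h_k$ at the time $z\in\mathbb C$ by

$$
\|h\|_{k,z}=\max_{w\in\mathbb C}|h_k(z+w)|\,e^{-k\varepsilon\operatorname{Re}w-H(w)},
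\qquad H(w)=\varepsilon|\operatorname{Re}w|+(\tfrac\theta2+\varepsilon)|\operatorname{Im}w| .
$$

The maximum exists because the expression tends to zero as $w\to\infty$. Clearly $|h_k(z)|\le\|h\|_{k,z}$. Since $H$ is a norm, we have for all $s\in\mathbb C$

$$
e^{k\varepsilon\operatorname{Re}s-H(s)}\|h\|_{k,z}\le\|h\|_{k,z+s}\le e^{k\varepsilon\operatorname{Re}s+H(s)}\|h\|_{k,z}. \tag{4}
$$

The first lemma is a variant of Turán's lemma, cf. [13].

**Lemma 3.1 (Observing one cell).** *There is a positive integer $K$, depending only on $\varepsilon$, with the following property. Let $\Gamma\subset\mathbb Z$ contain $k-2,\dots,k+2$, and let the cells indexed by $\Gamma$ contain $n\ge1$ exponents. If $h=\sum_{j\in\Gamma}h_j$, then*

$$\|h\|_{k,z}\le e^{Kn}\max_{0\le\ell<n}e^{-k\varepsilon\ell}|h(z+\ell)|.$$

*Proof.* Passing to the function $w\mapsto e^{-k\varepsilon w}h(z+w)$ and translating the cells, we may assume $k=0$ and $z=0$. Let $q(\zeta)=\prod_\nu(\zeta-e^\nu)=\sum_m q_m\zeta^m$, where the product runs over the $n$ exponents. The recurrence gives

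$$
\sum_{\ell\ge0}h(\ell)\zeta^{-\ell-1}=\frac{p(\zeta)}{q(\zeta)},\qquad p(\zeta)=\sum_{0\le\ell<m\le n}q_mh(\ell)\zeta^{m-\ell-1}.
$$

So $h(\ell)$ is the sum of the residues of $\zeta^\ell p/q$, and the residue at $e^\nu$ is the part of $h$ with exponent $\nu$. Substituting $\zeta=e^\beta$, we obtain

$$
h_0(w)=\frac1{2\pi i}\oint_{\partial R_0}e^{(w+1)\beta}\,\frac{p(e^\beta)}{q(e^\beta)}\,d\beta .
$$

Put $\Pi=\prod_\nu(1+|e^\nu|)$. On the contour, we have $|e^{w\beta}|\le e^{H(w)}$ and $|p(e^\beta)|\le n2^n\,\Pi\max_{\ell<n}|h(\ell)|$. Since $|\operatorname{Im}(\beta-\nu)|\le3\pi/2$, we also have

$$|e^\beta-e^\nu|\ge C^{-1}(1+|e^\nu|)\min\{1,|\beta-\nu|\}.$$

On the horizontal sides, $|\beta-\nu|\ge\varepsilon$. On the vertical sides, we use (3) for $c_0$ and $c_1$; the exponents occurring there lie in the cells $-2,\dots,2$. In both cases $|q(e^\beta)|\ge(\varepsilon/C)^n\,\Pi$, and the assertion follows. ∎

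Distant cells do not disturb this observation if they are small.

**Lemma 3.2 (Lower bound).** *Let $a\le b$, $B\ge0$ and $D\ge2B+18$ be integers. Let the cells $a-D,\dots,b+D$ contain $n$ exponents, and let $\tau\ge Kn$ be an integer. Suppose that $h\in\mathcal V$ and $t\in\mathbb R$ satisfy*

$$\|h\|_{b,t}\ge1\qquad\text{and}\qquad\|h\|_{k,t}\le e^{\tau(B-\operatorname{dist}(k,[a,b]))}\quad(k\in\mathbb Z).$$

*Then, for every $y\in[0,\tau]$, there is an integer $0\le\ell<\tau$ with $|h(t+iy+\ell)|\ge e^{b\varepsilon\ell-4\tau}$.*

*Proof.* Let $\tilde h$ be the part of $h$ in the cells $a-D,\dots,b+D$. By (4), $\|\tilde h\|_{b,t+iy}\ge e^{-2\tau}$. Lemma 3.1 yields $\ell<n\le\tau$ with $|\tilde h(t+iy+\ell)|\ge e^{b\varepsilon\ell-3\tau}$. If $k$ has distance $m>D$ from $[a,b]$, then (4) gives

$$|h_k(t+iy+\ell)|\le e^{b\varepsilon\ell}\,e^{\tau(B+3-m/2)}.$$

These terms add up to at most $4e^{b\varepsilon\ell-6\tau}$. Finally, $e^{-3\tau}-4e^{-6\tau}\ge e^{-4\tau}$ because $\tau\ge1$. ∎

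From now on, a positive integer $\tau$ is always accompanied by the longer time scale

$$T=\tau/\varepsilon .$$

We say that $h\in\mathcal V$ is *concentrated in the cell $a$ at time $t$* if

$$\|h\|_{a,t}\ge1\qquad\text{and}\qquad\|h\|_{k,t}\le e^{\tau(19-|k-a|)}\quad(k\in\mathbb Z).$$

Its *profile* is $F(z)=e^{-a\varepsilon z}h(t+z)$. If the cells $a-56,\dots,a+56$ contain at most $\tau/K$ exponents, then

$$
|F(z)|\le e^{\frac\theta2|\operatorname{Im}z|+C\tau}\quad(|z|\le T/2),\qquad\quad \max_{0\le\ell<\tau}|F(\ell)|\ge e^{-4\tau}. \tag{5}
$$

Indeed, by (4), the cell $k$ contributes at most $e^{\frac\theta2|\operatorname{Im}z|+\tau(20-|k-a|/2)}$ to $|F(z)|$. The second inequality is Lemma 3.2 with $a=b$ and $y=0$.

A profile can rarely be much smaller at one integer than at a neighbouring one, unless it has a zero nearby.

**Lemma 3.3 (Steep steps).** *Let the entire function $F$ satisfy (5). There are at most $C\tau$ integers $m$ with $|m|\le T/20+1$ that have distance at least $1/2$ from all zeros of $F$ and satisfy*

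$$\max\{|F(m-1)|,|F(m+1)|\}\ge e^{1/(2\varepsilon)}|F(m)|.$$

*Proof.* Apply Landau's lemma with $R=T/4$ and $M=CT$ at a point $z_0\in[0,\tau]$ where $|F(z_0)|\ge e^{-4\tau}$. It provides at most $CT$ zeros $\zeta$, and $|F_0'/F_0|\le C$ on $[m-1,m+1]$ for every $m$ in question. Put $S(m)=\sum_\zeta|m-\zeta|^{-2}$. The inequality $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ gives

$$
\log\Bigl|\frac{F(m\pm1)}{F(m)}\Bigr|\le C+\Bigl|\sum_\zeta\operatorname{Re}\frac1{m-\zeta}\Bigr|+S(m).
$$

Let $\zeta^*=\operatorname{Re}\zeta-i(1+|\operatorname{Im}\zeta|)$, and let $u$ be real with $|u-m|\le1/2$. The real part of $1/(m-\zeta)$ does not change if $\zeta$ is conjugated. As $|m-\zeta|\ge1/2$, it therefore differs from the real part of $1/(u-\zeta^*)$ by at most $C|m-\zeta|^{-2}$. Consequently,

$$\frac1{2\varepsilon}\le C+CS(m)+\Bigl|\sum_\zeta\frac1{u-\zeta^*}\Bigr| .$$

So either $S(m)\ge1/(C\varepsilon)$, or the last term is at least $1/(4\varepsilon)$ on all of $[m-\frac12,m+\frac12]$. The numbers $S(m)$ add up to at most $CT$, so the first case occurs at most $C\varepsilon T=C\tau$ times. The Macintyre–Fuchs inequality gives the same bound for the second case. ∎

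Zeros will be counted by averaging Jensen's formula. We call $t$ an *inner point* of a finite interval $I$ of integers if $t-2T,\dots,t+2T$ belong to $I$.

**Lemma 3.4 (Counting).** *Let $E\subset I$ and $0\le\sigma\le\pi$. Suppose that for every inner point $t$ of $I$ there is an entire function $\Phi$ with the following properties.*

1. *$|\Phi(z)|\le e^{\sigma|\operatorname{Im}z|+C\tau}$ for $|z|\le T/3$.*
2. *$|\Phi(z_0)|\ge e^{-C\tau}$ for some $|z_0|\le2\tau$.*
3. *For all but $C\tau$ of the points $\ell\in E$ with $|\ell-t|\le T/20$, there is a zero of $\Phi$ at distance less than $1/2$ from $\ell-t$.*

*Then $\#E\le\bigl(\frac\sigma\pi+C\varepsilon\log\frac1\varepsilon\bigr)\#I+CT$.*

*Proof.* Put $\rho=T/20$ and $\kappa(m)=\log^+\frac{\rho}{|m|+3\tau}$, so that $\kappa\le\log\frac1\varepsilon$. The zeros belonging to different $\ell$ are distinct. Jensen's formula on the disc $|z-z_0|\le\rho$ thus gives

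$$\sum_{\ell\in E}\kappa(\ell-t)\le\frac{2\sigma\rho}\pi+C\tau\log\frac1\varepsilon .$$

Sum this over all inner points $t$. Every $\ell\in E$ at distance at least $3T$ from both ends of $I$ receives the total weight

$$\sum_{m\in\mathbb Z}\kappa(m)\ge2\int_{4\tau}^\rho\log\frac\rho u\,du\ge2\rho-C\tau\log\frac1\varepsilon .$$

Since $\tau=20\varepsilon\rho$, the assertion follows. ∎

## 4 Zeros of Casoratians

Let $U\subset\mathcal V$ be a two-dimensional subspace. The Casoratians of its bases differ only by non-zero factors, so we may change the basis as time passes. Fix a non-zero alternating form $[\cdot,\cdot]$ on the dual space $U^*$. For real $t$, let $X_k(t)\subset U^*$ consist of the functionals

$$h\mapsto h_k(t+w)\,e^{-k\varepsilon\operatorname{Re}w-H(w)},\qquad w\in\mathbb C,$$

and put

$$P_{jk}(t)=\max\bigl\{|[\xi,\eta]|:\xi\in X_j(t),\ \eta\in X_k(t)\bigr\},\qquad P(t)=\max_{j,k}P_{jk}(t).$$

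These functionals span $U^*$, so $P(t)>0$. For each $t$, we choose a *leading pair* $a(t)\le b(t)$ with $P_{a(t)b(t)}(t)=P(t)$.

Write $a=a(t)$ and $b=b(t)$, and let $\xi\in X_a(t)$ and $\eta\in X_b(t)$ attain the maximum. The basis $f,g$ of $U$ dual to $\xi,\eta$ is called *adapted to the time $t$*. Every $\chi\in U^*$ satisfies $\chi(f)=[\chi,\eta]/[\xi,\eta]$ and $\chi(g)=[\xi,\chi]/[\xi,\eta]$. Hence, for all $k\in\mathbb Z$ and $\gamma\in\mathbb C$,

$$
\|f\|_{k,t}\le\frac{P_{kb}(t)}{P(t)},\qquad\|g\|_{k,t}\le\frac{P_{ak}(t)}{P(t)},\qquad\|f\|_{a,t}\ge1,\qquad\|g-\gamma f\|_{b,t}\ge1. \tag{6}
$$

As in (4), the passage from $t$ to $t+s$, $s\in\mathbb R$, multiplies $P_{jk}$ by a factor between $e^{(j+k)\varepsilon s-2\varepsilon|s|}$ and $e^{(j+k)\varepsilon s+2\varepsilon|s|}$. If $(a',b')$ is the leading pair at time $t+s$, it follows that

$$
P_{jk}(t)\le P_{a'b'}(t)\,e^{(a'+b'-j-k)\varepsilon s+4\varepsilon|s|}. \tag{7}
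$$

This controls only the sum $j+k$, which can take quadratically many values. The Plücker relation lets us control the two indices separately.

**Lemma 4.1 (Exchange).** *For all $j,k\in\mathbb Z$, $t\in\mathbb R$ and $s\ge0$,*

$$
P_{jk}(t)\le2P(t)\,e^{\varepsilon s(b(t+s)+4-k)}\qquad\text{and}\qquad P_{jk}(t)\le2P(t)\,e^{\varepsilon s(k+4-a(t-s))}. \tag{8}
$$

*In particular, $a(t+s)\ge a(t)-4$ and $b(t+s)\ge b(t)-4$ whenever $s\ge1/\varepsilon$.*

*Proof.* The identity $[\xi,\eta][\xi',\eta']=[\xi,\xi'][\eta,\eta']-[\xi,\eta'][\eta,\xi']$ shows that, at time $t$ and for any $a',b'$,

$$P_{jk}P_{a'b'}\le P_{ja'}P_{kb'}+P_{jb'}P_{ka'}\le P\cdot(P_{kb'}+P_{ka'}).$$

If $(a',b')$ leads at time $t+s$, then (7) and $a'\le b'$ bound each of $P_{kb'}$ and $P_{ka'}$ by $P_{a'b'}e^{\varepsilon s(b'+4-k)}$. If it leads at time $t-s$, each is bounded by $P_{a'b'}e^{\varepsilon s(k+4-a')}$. Division by $P_{a'b'}(t)>0$ gives (8). For the last statement, insert the leading pair on the left of (8), in the appropriate order, and use $2<e$. ∎

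For integers $t\ge0$, let $\bar a(t)$ and $\bar b(t)$ be the maxima of $a$ and $b$ over $\{0,\dots,t\}$. These functions are non-decreasing, they satisfy $\bar a\le\bar b$, and their values are indices of cells that contain an exponent. If $t$ is an inner point of an interval on which $\bar b$ is constant, then Lemma 4.1 and $T\ge1/\varepsilon$ imply

$$
b(t-T),\ b(t),\ b(t+T)\in[\bar b-4,\bar b]. \tag{9}
$$

The same holds for $a$ and $\bar a$.

**Lemma 4.2 (Concentration).** *Let $t$ be an inner point of an interval $I\subset\mathbb N_0$.*

1. *If $\bar a$ and $\bar b$ are constant on $I$, then the functions $f,g$ adapted to $t$ are concentrated at time $t$ in the cells $a(t)$ and $b(t)$, respectively.*
2. *If $\bar b$ is constant on $I$, then some element of $U$ is concentrated at time $t$ in a cell $b\in[\bar b-4,\bar b]$. The same holds with $\bar a$ in place of $\bar b$.*

*Proof.* 1. By (9), the sum of the leading indices at time $t\pm T$ differs from $a(t)+b(t)$ by at most $8$. Now (6) and (7) with $s=\pm T$ give $\|f\|_{k,t}\le e^{\tau(12-|k-a(t)|)}$ and $\|g\|_{k,t}\le e^{\tau(12-|k-b(t)|)}$.

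2. Let $g$ be the second function of the basis adapted to $t-T$, and put $b=b(t-T)$. From (6), (9) and the first inequality in (8) with $s=2T$, we get

$$\|g\|_{b,t-T}\ge1,\qquad\|g\|_{k,t-T}\le\min\{1,2e^{2\tau(b+8-k)}\}.$$

By (4), the function $h=e^{(1-b)\tau}g$ satisfies $\|h\|_{b,t}\ge1$ and

$$\|h\|_{k,t}\le e^{\tau(k-b+2)}\min\{1,2e^{2\tau(b+8-k)}\}\le e^{\tau(19-|k-b|)}.$$

If $\bar a$ is constant, let $f$ be the first function of the basis adapted to $t+T$, and put $a=a(t+T)$. Using the second inequality in (8), we find in the same way that $h=e^{(a+1)\tau}f$ satisfies $\|h\|_{a,t}\ge1$ and

$$\|h\|_{k,t}\le e^{\tau(a-k+2)}\min\{1,2e^{2\tau(k+8-a)}\}\le e^{\tau(19-|k-a|)}.\qquad∎$$

**Theorem 4.3 (Zeros of Casoratians).** *For every $\delta>0$, there is a constant $C_\delta$, depending only on $\delta$, with the following property. If the spectrum of $A$ lies in a sector of opening $\theta\le\pi$, and if $f,g\in\mathcal V$ are linearly independent, then*

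$$\#\{0\le\ell<N:W(\ell)=0\}\le\Bigl(\frac\theta\pi+\delta\Bigr)N+C_\delta\,d\qquad\text{for all }N\in\mathbb N.$$

*Proof.* Let $U$ be the span of the two sequences, and let $Z$ be the set to be counted. Call a time $\ell\in\{0,\dots,N-1\}$ *close* if $\bar b(\ell)-\bar a(\ell)\le2\varepsilon^{-2}$, and *separated* otherwise. We use an absolute constant $D\ge60$ that is fixed in the course of the proof. None of the constants $C$ depends on it.

*Close times.* The close times split into maximal intervals $I$ on which $(\bar a,\bar b)$ is constant. Fix one of them. Let $n_I\ge1$ be the number of exponents in the cells $\bar a-D,\dots,\bar b+D$, and put $\tau=Kn_I$.

Let $t$ be an inner point of $I$. Write $a=a(t)$ and $b=b(t)$, let $f,g$ now be the basis adapted to $t$, and let $W$ be its Casoratian. By Lemma 4.2, the profiles $F,G$ of $f,g$ satisfy (5). Therefore

$$\Phi(z)=e^{-(a+b)\varepsilon z-b\varepsilon}\,W(t+z)=F(z)G(z+1)-e^{(a-b)\varepsilon}F(z+1)G(z)$$

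has properties 1 and 3 of Lemma 3.4 with $\sigma=\theta$ and $E=Z\cap I$.

For property 2, we have to exclude cancellation between the two products. Apply Cartan's estimate to $F$ with $R=2\tau$, at a point of $[0,\tau]$ where $|F|\ge e^{-4\tau}$. The exceptional discs have total diameter at most $\tau/2$, so they miss the segment $iy+[0,\tau]$ for some $y\in[0,\tau]$. With $w_m=t+iy+m$, we thus have

$$e^{a\varepsilon m-C\tau}\le|f(w_m)|\le e^{a\varepsilon m+C\tau}\qquad(0\le m\le\tau). \tag{10}$$

Put $\gamma=g(w_0)/f(w_0)$ and $h=g-\gamma f$. Then $|\gamma|\le e^{C\tau}$. By (6) and the concentration of $f$ and $g$, the function $h$ satisfies the inequalities required in Lemma 3.2 with an absolute constant $B\ge19$. We fix $D=2B+22$. Lemma 3.2 then gives an integer $\ell<\tau$ with $|h(w_\ell)|\ge e^{b\varepsilon\ell-4\tau}$. On the other hand, $h(w_0)=0$, and so

$$\frac{h(w_\ell)}{f(w_\ell)}=\sum_{m=0}^{\ell-1}\frac{W(w_m)}{f(w_m)f(w_{m+1})}.$$

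By (10), some $m<\ell$ satisfies

$$|W(w_m)|\ge e^{(b-a)\varepsilon\ell+a\varepsilon(2m+1)-C\tau}\ge e^{(a+b)\varepsilon m+b\varepsilon-C\tau},$$

where we used $b\ge a$ and $\ell\ge m+1$. This is property 2 with $z_0=iy+m$. Lemma 3.4 now yields

$$\#(Z\cap I)\le\Bigl(\frac\theta\pi+C\varepsilon\log\frac1\varepsilon\Bigr)\#I+\frac{CK}\varepsilon\,n_I. \tag{11}$$

Each exponent is counted in at most $(2D+2\varepsilon^{-2}+1)^2$ of the numbers $n_I$.

*Separated times.* Here one leading index may rest in a crowded cell while the other passes through many cells. We therefore treat the two indices on their own time scales.

If $\ell\in Z$, the evaluations at $\ell$ and $\ell+1$ are linearly dependent on $U$. If $\ell$ is also separated, then $\varepsilon\bar b(\ell)-1/\varepsilon>\varepsilon\bar a(\ell)+1/\varepsilon$, so at least one of the following statements holds:

$$|h(\ell+1)|\le e^{\varepsilon\bar b(\ell)-1/\varepsilon}\,|h(\ell)|\quad\text{for all }h\in U, \tag{12}$$

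$$|h(\ell+1)|\ge e^{\varepsilon\bar a(\ell)+1/\varepsilon}\,|h(\ell)|\quad\text{for all }h\in U. \tag{13}$$

Since $\bar a$ and $\bar b$ are monotone, the separated times with a given value of $\bar b$ form an interval $I$. Let $E\subset I$ be the set where (12) holds. Let $n_I$ now be the number of exponents in the cells $\bar b-D,\dots,\bar b+D$, and put $\tau=Kn_I$. For an inner point $t$, Lemma 4.2 provides an element of $U$ that is concentrated in a cell $b\in[\bar b-4,\bar b]$. Its profile $G$ satisfies (5), and (12) implies

$$|G(\ell-t)|\ge e^{1/(2\varepsilon)}\,|G(\ell-t+1)|\qquad(\ell\in E).$$

By Lemma 3.3, the function $\Phi(z)=G(z+1)$ has all three properties of Lemma 3.4 with $\sigma=\theta/2$. Hence

$$\#E\le\Bigl(\frac\theta{2\pi}+C\varepsilon\log\frac1\varepsilon\Bigr)\#I+\frac{CK}\varepsilon\,n_I. \tag{14}$$

These numbers $n_I$ add up to at most $(2D+1)d$.

For (13), we group the separated times by the value of $\bar a$ instead, and we count the exponents in the cells $\bar a-D,\dots,\bar a+D$. The profile $F$ provided by Lemma 4.2 satisfies $|F(\ell-t+1)|\ge e^{1/\varepsilon}|F(\ell-t)|$ whenever (13) holds. Lemmas 3.3 and 3.4 with $\Phi=F$ give (14) again.

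Adding (11) and both versions of (14) over all intervals, we obtain

$$\#Z\le\Bigl(\frac\theta\pi+C\varepsilon\log\frac1\varepsilon\Bigr)N+K'd,$$

where $K'$ depends only on $\varepsilon$. It remains to choose $\varepsilon$ small in terms of $\delta$. ∎

**Example 4.4.** For an integer $r\ge2$, take $f(\ell)=\sin(\pi\ell/r)$ and $g(\ell)=\ell f(\ell)$. Here $d=4$, $\theta=2\pi/r$ and $W(\ell)=f(\ell)f(\ell+1)$. The zeros have density $2/r=\theta/\pi$, so the main term in Theorem 4.3 is optimal for these angles.

## 5 Observation Times in Dynamical Sampling

Our main result now follows from the Casoratian criterion.

**Theorem 5.1 (Linear observation time).** *For every $\theta<\pi$, there is a constant $C_\theta$ such that*

$$L(A)\le C_\theta\,d$$

*whenever the spectrum of $A$ lies in a sector of opening $\theta$. More generally, the data at any set of more than $(\theta/\pi+\delta)N+C_\delta d$ of the times $0,\dots,N-1$ determine every $x\in\mathbb C^d$ up to global phase.*

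*Proof.* The second statement is Theorem 4.3 combined with Lemma 2.1. For $\delta=(1-\theta/\pi)/2$, it applies to the full set of times as soon as $N>C_\delta d/\delta$. ∎

A real spectrum with both signs is not contained in such a sector. Since Theorem 4.3 tolerates missing times, this case can still be handled. It includes Hermitian systems.

**Corollary 5.2 (Real spectrum).** *If all eigenvalues of $A$ are real and no two of them add up to zero, then $L(A)\le Cd$.*

*Proof.* Distinct eigenvalues have distinct squares. Hence $f\mapsto f(2\,\cdot)$ and $f\mapsto f(2\cdot+1)$ map $\mathcal V$ injectively into the corresponding space for $A^2$, whose spectrum is positive.

Let $f,g$ be independent with $W(0)=\dots=W(2N-1)=0$. By Rolle's theorem, a non-zero real exponential polynomial with $d$ real exponents has at most $d-1$ real zeros. Applying this to the real or the imaginary part, we see that $f(2\ell+1)=0$ for at most $d-1$ values of $\ell$. For all other $\ell<N$, the vectors $(f,g)(2\ell)$ and $(f,g)(2\ell+2)$ are multiples of $(f,g)(2\ell+1)$, so the Casoratian of $f(2\,\cdot)$ and $g(2\,\cdot)$ vanishes at $\ell$. Theorem 4.3 with $\theta=0$ and $\delta=1/2$ gives $N-d\le N/2+Cd$. Now apply Lemma 2.1. ∎

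**Example 5.3.** Let $\pm1$ and $\pm2$ be eigenvalues of $A$. The sequences $f(\ell)=(1+(-1)^\ell)(1+i2^\ell)$ and $\overline f$ are independent and have the same data at all times, so $L(A)=\infty$. Thus Theorem 5.1 fails for $\theta=\pi$, and the last hypothesis of Corollary 5.2 cannot be dropped.

This obstruction disappears for non-degenerate matrices, where we can determine the extreme observation times exactly.

**Theorem 5.4 (Extreme observation times).**

1. *Every $A$ satisfies $L(A)\ge2d-2$, with equality for almost all $A$.*
2. *Every non-degenerate $A$ satisfies $L(A)\le\binom d2+1$. For each $d$, equality holds for some non-degenerate $A$.*

*Proof.* 1. Choose non-zero $f,g\in\mathcal V$ such that $f$ vanishes at $0,\dots,d-2$ and $g$ vanishes at $d-2,\dots,2d-4$. If they are independent, then $f+g$ and $f-g$ have the same measurements of length $2d-3$. If they are dependent, this is true of $f$ and $0$. Hence $L(A)\ge2d-2$.

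For the equality, we start from a polynomial model, as in [7]. Let the eigenvalues be $1,2,\dots,2^{d-1}$. Every plane in $\mathcal V$ has a basis $p_1(2^\ell),p_2(2^\ell)$ with polynomials satisfying $\deg p_1<\deg p_2\le d-1$. The polynomial $p_1(z)p_2(2z)-p_1(2z)p_2(z)$ has exact degree $\deg p_1+\deg p_2\le2d-3$ and vanishes at the origin. So $W$ cannot vanish at all of $0,\dots,2d-4$.

In general, we describe planes in $\mathcal V$ by their initial values. The equations $W(0)=\dots=W(2d-4)=0$ are algebraic in the plane and in the characteristic polynomial. Since the Grassmannian is projective, the matrices for which they have a solution form an algebraic set. We have just seen that this set is proper, and Lemma 2.1 applies outside it.

2. The value $W(\ell)$ is a linear functional of $(\wedge^2A)^\ell(\phi\wedge A\phi)$. By the Cayley–Hamilton theorem, $\binom d2$ consecutive zeros therefore force $W\equiv0$. If $f\ne0$, then $f(\ell)\neq0$ for large $\ell$ by non-degeneracy. So $g/f$ is eventually constant, and $f,g$ are dependent because $A$ is invertible. Lemma 2.1 gives the upper bound.

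For $d\le3$, this bound equals $2d-2$. For $d\ge4$, let $A$ be the companion matrix of $z^d-z-\gamma$ with transcendental $\gamma$. If $\lambda$ and $\omega\lambda$ were roots for a root of unity $\omega\ne1$, then $(\omega^d-1)\lambda^{d-1}=\omega-1$, and $\gamma$ would be algebraic. So $A$ is non-degenerate.

Define $f\in\mathcal V$ by $f(1-d)=\dots=f(-1)=0$ and $f(0)=1$. Since $f(\ell)=f(\ell-d+1)+\gamma f(\ell-d)$, its support in $[1-d,\infty)$ lies in the blocks $S_j=[j(d-1),jd]$, $j\ge0$. Put $k=\lfloor d/2\rfloor$ and $g(\ell)=f(\ell-k)$. The support of $g$ in $[-1,\infty)$ lies in the blocks $S_j+k$.

In the list $S_0,\ S_0+k,\ S_1,\ S_1+k,\dots$, the left endpoints increase. The step from the end of $S_j$ to the start of $S_j+k$ is $k-j$, and the step from the end of $S_j+k$ to the start of $S_{j+1}$ is $d-1-k-j$. The first step smaller than $2$ equals $1$. It follows $S_{k-1}$ if $d$ is odd and $S_{k-2}+k$ if $d$ is even. In both cases, this block ends at $\binom d2-d$.

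On each pair of neighbours in the window $[1-d,\binom d2-d]$, one of $f,g$ therefore vanishes identically. This window has $\binom d2\ge d$ points, so $f,g$ are independent, and $f+g$ and $f-g$ have the same measurements on it. By shift invariance, $L(A)>\binom d2$. ∎

Finally, we show that quadratic observation times appear as soon as the sector is wider than a half-plane.

**Theorem 5.5 (Quadratic observation time).** *Let $\pi<\theta\le2\pi$, put $r=\lceil\pi(d+1)/\theta\rceil$, and let $d$ be so large that $d\ge r+4$. There is a non-degenerate unitary matrix $A$ with simple spectrum in an arc of length $\theta$ such that*

$$\binom d2+1\ \ge\ L(A)\ >\ r(d-r-3)=\frac\pi\theta\Bigl(1-\frac\pi\theta\Bigr)d^2-O(d).$$

*Proof.* Put $u(z)=z-\frac12$ and $v(z)=1-\frac z2$, and consider the Blaschke product $\Theta=z^ru/v$. For $|\mu|=1$, the roots of

$$Q_\mu=v-\mu z^ru$$

are the solutions of $\Theta(z)=\bar\mu$. There are $r+1$ of them, all simple and unimodular. The argument of $\Theta$ increases along the unit circle with speed at least $r$. A half-open arc of length $\theta$ therefore contains at least $\lfloor r\theta/2\pi\rfloor\ge\lceil d/2\rceil$ roots.

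For a root of unity $\omega\ne1$, the equation $\Theta(\omega z)=\Theta(z)$ fails at $z=\frac12$ and so has finitely many solutions. Avoiding countably many values, we can thus choose first $\mu_1$ and then $\mu_2\neq\mu_1$ on the unit circle such that no quotient of two of the $2r+2$ roots of $Q_{\mu_1}Q_{\mu_2}$ is a root of unity.

Select $\lfloor d/2\rfloor$ roots of $Q_{\mu_1}$ and $\lceil d/2\rceil$ roots of $Q_{\mu_2}$ in a fixed arc of length $\theta$. Let $A$ be the diagonal matrix of their reciprocals. It is unitary and non-degenerate, so the upper bound holds by Theorem 5.4.

Let $p$ be the monic polynomial with the remaining $2r+2-d$ roots, and put $m=d-r-3$. Define $f_1$ and $f_2$ by

$$
\sum_{\ell\ge0}f_k(\ell)z^\ell=\frac{p\,v^m}{Q_{\mu_k}}=\sum_{j\ge0}\mu_k^{\,j}\,z^{rj}\,p\,u^jv^{m-1-j}\qquad(k=1,2). \tag{15}
$$

The numerator has degree $r-1$, and the poles are exactly the selected roots of $Q_{\mu_k}$. By partial fractions, $f_1$ and $f_2$ are non-zero elements of $\mathcal V$ that involve disjoint sets of eigenvalues. So they are independent.

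For $j<m$, the factor $p\,u^jv^{m-1-j}$ is a polynomial of degree $r-2$ that does not depend on $k$. The terms with $j\ge m$ contribute only to $\ell\ge rm$. On each block $rj\le\ell\le rj+r-2$ with $j<m$, we therefore have $f_2=(\mu_2/\mu_1)^jf_1$, and both sequences vanish at $rj+r-1$. Hence they have the same measurements of length $rm$. ∎

**Remark 5.6 (Jumping over zeros).** In [5], the measurements are also extended by polarizing all pairs of times at distance at most $J+1$. For fixed $J$, this does not move the threshold $\pi$. Our upper bounds remain valid with more data. Conversely, if $m$ is replaced by $m-J$ in (15), each block is followed by $J+1$ zeros. The two sequences then stay indistinguishable for $L\le r(m-J)-J$.

**Remark 5.7 (Remaining cases).** We have not optimized $C_\theta$. We do not know whether the observation time is linear for all non-degenerate matrices at the critical opening $\theta=\pi$, or whether full spark alone forces a linear observation time for wider spectra.
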